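\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\bw}{\bar w}
\DeclareMathOperator{\dist}{dist}

\title{Stability and Minimax Risk Bounds from the Population Training Curve:\\ When Is the Rate $1/n^2$ Attainable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-free risk bounds of order $\tilde O(1/n^2)$ are known when every empirical risk satisfies the Polyak--\L ojasiewicz condition (Zhu et al., 2024). We assume instead a bound $\psi(t)^2/2$ on the risk along one trajectory, the gradient flow run with infinite data. Our class of nonconvex losses contains smooth nonlinear least squares and every smooth nonnegative loss with bounded fourth derivative. For regular log-convex $\psi$, we prove that the minimax error in the square root of the risk has order
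\[
\inf_{T}\Big\{\psi(T)-\psi(\infty)+\frac1n\exp\Big(2\rho\int_0^T\psi\Big)\Big\},
\]
where $\rho$ is a curvature constant of the loss. Early-stopped gradient descent attains it. In particular, risk $O(1/n^2)$ is attainable if and only if $\int_0^\infty\psi<\infty$, and no learner can guarantee a faster rate.
\end{abstract}

\section{Introduction}

Algorithmic stability~\cite{be,hrs} gives risk bounds that do not depend on the number of parameters. Klochkov and Zhivotovskiy~\cite{kz} showed that it can reach the rate $\tilde O(1/n)$ with high probability. Zhu, Li, Yi and Liu~\cite{zhu} then observed that for smooth losses the risk can be \emph{quadratic} in the stability parameter. They obtained the rate $O(\log^2(n)/n^2)$ when the minimal risk is $O(1/n)$, which for a fixed problem means that it is zero.

Their result is motivated by nonconvex learning, but it requires the Polyak--\L ojasiewicz (PL) inequality for the population risk and for every empirical risk, on the whole domain. The recent improvement in~\cite{nn2} removes the logarithms and the population condition, and keeps the empirical one. That condition excludes every suboptimal stationary point of every empirical risk. These results also leave open whether $1/n^2$ is a property of the learning problem or only of the analysis.

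Consider a much weaker hypothesis: from the chosen initialization, training would succeed if we had infinite data. We call the risk along that single trajectory the \emph{population training curve}, and we ask:

\emph{Given only the population training curve, what is the best dimension-free risk attainable from $n$ examples, and when is it $O(1/n^2)$?}

We answer this question up to constant factors. The starting point is that for a large class of losses $f$, the function $\sqrt{2f}$ is $\rho$-weakly convex. If the training curve is at most $\psi(t)^2/2$, a perturbation of the trajectory can therefore grow by at most $K=\exp(\rho\int\psi)$. Sampling moves the trajectory by about $K/\sqrt n$. We show that the cost in the square root of the test risk is only the square of this distance, and that no learner can avoid this cost.

Our contributions are listed below, and Table~\ref{tab} compares them with earlier bounds.
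\begin{itemize}
\item We prove an oracle inequality with leading constant one that compares gradient descent (GD) on the sample with GD on the population (Theorem~\ref{thm:upper}). If the square root of the training curve is summable, the test risk is $O(\log^2(1/\delta)/n^2)$ with probability $1-\delta$. No convexity, PL condition or uniqueness of minimizers is needed.
\item We prove a matching lower bound for all learners, including the constant in the exponent (Theorem~\ref{thm:minimax}). For a training curve $t^{-a}$, the minimax risk is $n^{-2}$ if $a>2$, a power of $n$ that we compute exactly if $a=2$, and a power of $1/\log n$ if $a<2$.
\item We prove a logarithm-free generalization bound for algorithms that are stable only on a set of samples, with sample-dependent sensitivities (Theorem~\ref{thm:gen}). This is needed because nonconvex GD need not be uniformly stable.
\end{itemize}

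\begin{table}[ht]
\centering\small
\caption{Risk bounds for smooth losses. The first four rows assume low noise. The last three concern regular losses (Definition~\ref{def:reg}) and are minimax rates; $\theta$ is given in Corollary~\ref{cor:rates}. ERM is empirical risk minimization.}
\label{tab}
\renewcommand\arraystretch{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Algorithm & Main assumption & Dimension-free & Bound\\\hline
\cite{zyj} & ERM & convexity, strongly convex risk & no & $\tilde O(n^{-2})$\\
\cite{xz} & ERM, GD & population PL & no & $\tilde O(n^{-2})$\\
\cite{zhu} & ERM, GD, SGD & population and empirical PL & yes & $\tilde O(n^{-2})$\\
\cite{nn2} & ERM & empirical PL & yes & $O(n^{-2})$\\\hline
This work & GD & training curve $t^{-a}$, $a>2$ & yes & $\Theta(n^{-2})$\\
This work & GD & training curve $t^{-2}$ & yes & $\Theta(n^{-2/(1+2\theta)})$\\
This work & GD & training curve $t^{-a}$, $a<2$ & yes & $\Theta((\log n)^{-2a/(2-a)})$\\\hline
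\end{tabular}
\end{table}

\paragraph{Notations.} The sample $S=(z_1,\dots,z_n)$ consists of independent copies of $Z\in\mathcal Z$. The loss $f:\R^d\times\mathcal Z\to[0,\infty)$ is measurable, and $d$ is arbitrary. We write
\[
F(w)=\E f(w;Z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad q=\sqrt{2f},\quad Q=\sqrt{2F},\quad Q_S=\sqrt{2F_S}.
\]
Empirical and population GD start at the same fixed point $w_0=\bw_0$ and follow
\[
w_{t+1}=w_t-\eta\nabla F_S(w_t),\qquad \bw_{t+1}=\bw_t-\eta\nabla F(\bw_t).
\]
The Euclidean or operator norm is $\|\cdot\|$, and the $L_p$ norm of a random variable is $\|\cdot\|_p$. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants.

\section{Related Work}

High-probability bounds under uniform stability were developed in~\cite{be,fv,bkz,kz}. Nguyen-Cung and Nguyen removed the last logarithm~\cite{nn1} and extended the result to gradients~\cite{nn2}. The proof in~\cite{nn1} counts fixed points of a random map of the cube. Our Lemma~\ref{lem:pack} is a geometric version of that idea, which works on an arbitrary subset of the cube.

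Bounding stability by the losses along the trajectory is due to Lei and Ying~\cite{ly}. Weak convexity that decreases with the loss was used for wide shallow networks in~\cite{rk,tt}. Empirical and population trajectories were compared for convex losses in~\cite{als}, and experimentally for deep networks in~\cite{nns}. Sekhari et al.~\cite{sek} derive rates for SGD when the population flow converges from all initial points.

The closest work is by Glasgow and Bruna~\cite{gb}, following~\cite{crbv}. For shallow mean-field networks, they show that integrability of the square root of the population loss gives bounds uniform in time. The role of this integral and of the decay $t^{-2}$ is their observation. They also treat finite width, which we do not. Their sample complexity for risk $\epsilon$ is polynomial in the dimension and at least linear in $1/\epsilon$. Ours is dimension-free, has order $\epsilon^{-1/2}$, and comes with a matching lower bound that also covers nonintegrable curves.

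For noiseless kernel regression, Long, Peng and Wu~\cite{lpw} prove a saturation effect for estimators in the span of the kernel sections. Our lower bounds apply to arbitrary learners.

\section{Stability and Generalization}\label{sec:main}

We first describe the class of losses. We then give the generalization bound, apply it to GD, and state the lower bound.

\begin{definition}\label{def:reg}
Let $\gamma,\rho>0$. A loss is \emph{$(\gamma,\rho)$-regular} if, for every $z$, the function $f(\cdot;z)\ge0$ has a locally Lipschitz gradient and:
\begin{itemize}
\item[(i)] $q(\cdot;z)$ is $\sqrt\gamma$-Lipschitz;
\item[(ii)] $q(\cdot;z)+\frac\rho2\|\cdot\|^2$ is convex;
\item[(iii)] $\nabla^2f(w;z)\preceq(\gamma+\rho\,q(w;z))I$ for almost every $w$.
\end{itemize}
\end{definition}

These conditions allow saddle points and spurious local minima. They follow from bounds on derivatives alone.

\begin{lemma}\label{lem:ex}
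The following losses are $(\gamma,\rho)$-regular.
\begin{itemize}
\item[(a)] Any nonnegative $C^4$ loss with $\gamma$-Lipschitz gradient whose fourth derivative in every unit direction is at most $3\rho^2$.
\item[(b)] The square loss $\frac12\|h(w;x)-y\|^2$ of any vector-valued model whose Jacobian in $w$ has norm at most $\sqrt\gamma$ and is $\rho$-Lipschitz.
\end{itemize}
\end{lemma}

\subsection{Generalization Bounds from Stability on a Set}\label{sec:gen}

\begin{definition}
A deterministic algorithm $A$ is \emph{$\beta$-stable on} $\gG\subseteq\mathcal Z^n$ if there are numbers $\alpha_i(S)\ge0$ such that, for all $S,S'\in\gG$,
\[
\|A(S)-A(S')\|\le\sum_{i:\,z_i\ne z_i'}\big(\alpha_i(S)+\alpha_i(S')\big),\qquad \frac1n\sum_{i=1}^n\alpha_i(S)^2\le\beta^2 .
\]
\end{definition}

\begin{theorem}[Generalization via stability on a set]\label{thm:gen}
Suppose that every $q(\cdot;z)$ is $\sqrt\gamma$-Lipschitz and that $A$ is $\beta$-stable on $\gG$. Fix $u\in\R^d$, $\sigma>0$, $p\ge1$ and a positive $b\ge n\sqrt\gamma\beta$, and write $w=A(S)$. With probability at least $1-e^{-p}$, the following implication holds. If $S\in\gG$ and $\max\{Q(w),Q_S(w),Q(u),Q_S(u)\}\le\sigma$, then
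\[
F(w)-F(u)\le F_S(w)-F_S(u)+C\sigma\Big(\frac{\gamma\|w-u\|^2}{b}+\frac{bp}{n}\Big).
\]
\end{theorem}

\begin{remark}
Nothing is assumed about $A$ outside $\gG$, and neither the loss nor its gradient needs to be bounded. The error is proportional to $\sigma$, the square root of the risk. This factor turns stability of order $1/n$ into risk of order $1/n^2$. It plays the role that the PL inequality has in~\cite{zhu}.
\end{remark}

\subsection{Risk Bounds from the Population Training Curve}\label{sec:upper}

\begin{theorem}[Oracle inequality]\label{thm:upper}
Let $f$ be $(\gamma,\rho)$-regular, $\eta\le c/\gamma$, $p\ge2$ and $n\ge Cp$. Let $\gamma/\rho\ge\psi_0\ge\dots\ge\psi_T\ge0$ satisfy
\begin{equation}\label{eq:curve}
Q(\bw_t)\le\psi_t,\qquad \Big\|\max_{i\le n}q(\bw_t;z_i)\Big\|_p\le\sqrt{2n/p}\;\psi_t\qquad(0\le t\le T).
\end{equation}
Put $\Lambda_t=\eta\sum_{s<t}\psi_s$. There is a number of steps $N\lesssim n/(\eta\gamma p)$, depending only on $(\psi_t),n,p,\eta,\gamma,\rho$, such that with probability at least $1-e^{-p}$,
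\[
\sqrt{2F(w_N)}\le\psi_T+\frac{C\gamma p}{n}\cdot\frac{e^{2\rho\Lambda_T}-1}{2\rho}.
\]
\end{theorem}

\begin{remark}
For $p=2$, the second condition in~\eqref{eq:curve} follows from the first. Corollary~\ref{cor:fast} removes it at every confidence level when the curve is summable.

The proof has three parts. We first keep $w_t$ within distance about $e^{\rho\Lambda_t}/\sqrt n$ of $\bw_t$. This alone would bound the error in the square root of the risk by the same quantity. We then run GD further, until the error on the training set is the square of that distance. Finally, we show that the whole run is stable on a likely set of samples and apply Theorem~\ref{thm:gen}.
\end{remark}

\subsection{Minimax Risk Bounds}\label{sec:minimax}

To remove the step size from the problem, we use the population gradient flow $\frac{d}{dt}\bw(t)=-\nabla F(\bw(t))$ with $\bw(0)=0$.

\begin{definition}
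Let $\psi:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with limit $\psi_\infty$. The class $\mathcal P(\psi)$ consists of all $(\gamma,\rho)$-regular losses and distributions, in any dimension, such that $Q(\bw(t))\le\psi(t)$ for all $t\ge0$. A learner knows $f$ and $\psi$, receives $n$ examples, and outputs a possibly random $\hat w$. The \emph{minimax error} $\mathcal E_n(\psi)$ is the infimum of the numbers $\epsilon$ for which some learner achieves $Q(\hat w)\le\psi_\infty+\epsilon$ with probability at least $3/4$ on every problem in $\mathcal P(\psi)$.
\end{definition}

\begin{theorem}[Minimax rate]\label{thm:minimax}
Assume $\rho\psi(0)\le\gamma/2$, and put
\[
\Lambda(T)=\int_0^T\psi,\qquad \Phi(T)=\frac{e^{2\rho\Lambda(T)}-1}{2\rho},\qquad
\mathcal R_n(\psi)=\inf_{T\ge0}\Big\{\psi(T)-\psi_\infty+\frac{\gamma\,\Phi(T)}{n}\Big\}.
\]
For $n\ge C$, early-stopped GD with a small enough step size gives $\mathcal E_n(\psi)\le C\mathcal R_n(\psi)$. Suppose in addition that $\psi$ is $C^2$ and
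\begin{equation}\label{eq:profile}
\psi'<0,\qquad \frac{\psi'^2}{\psi}\le\psi''\le\frac{\gamma}{400}|\psi'| .
\end{equation}
Then $\mathcal E_n(\psi)\ge c_0\mathcal R_n(\psi)$ for all $n\ge n_0$. The constants $c_0>0$ and $n_0$ depend only on $\gamma$, $\rho$ and a lower bound on $|\psi'(2)|$.
\end{theorem}

\begin{remark}
Condition~\eqref{eq:profile} says that $\psi$ is log-convex and varies slowly on the time scale $1/\gamma$. The same $\rho$ appears in both bounds, so the exponent $2\rho\Lambda$ is exact.

In the hard problem, each example reveals one bit of a codeword of length $16n$. The population gradient contains the whole codeword, with strength of order $1/\sqrt n$. Negative curvature amplifies this signal at the largest rate that the curve permits. A sample cannot identify the codeword, so no learner can reproduce the resulting decrease in risk. The hard loss is regular, but we do not claim that it belongs to either subclass of Lemma~\ref{lem:ex}.
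\end{remark}

\section{Application}\label{sec:app}

We now specialize the bounds to fast curves, to linear regression, and to slow or noisy curves.

\subsection{The Rate $1/n^2$ for Nonconvex Gradient Descent}

\begin{corollary}\label{cor:fast}
Let $f$ be $(\gamma,\rho)$-regular, $\rho Q(w_0)\le\gamma/2$ and $\eta\le c/\gamma$. Suppose that
\[
\Lambda=\eta\sum_{t\ge0}\sqrt{2F(\bw_t)}<\infty .
\]
If $\delta\le e^{-2}$ and $n\ge Ce^{2\rho\Lambda}\log(1/\delta)$, then for some deterministic $N\lesssim n/(\eta\gamma)$, with probability at least $1-\delta$,
\[
F(w_N)\lesssim\frac{\gamma^2\Lambda^2e^{4\rho\Lambda}\log^2(1/\delta)}{n^2}.
\]
If $\|\nabla F(\bw_t)\|^2\ge2\mu F(\bw_t)$ for all $t$, then $\Lambda\le2Q(w_0)/\mu$.
\end{corollary}

\begin{remark}
For regular losses with minimal risk zero, the rate of~\cite{zhu} thus holds without $\log^2n$ and without any condition on the empirical risks. The population PL inequality is sufficient even if it holds only along one trajectory. The price is a longer run and the factor $e^{4\rho\Lambda}$, which Theorem~\ref{thm:minimax} shows to be unavoidable.
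\end{remark}

\subsection{Linear Regression}

The limit $1/n^2$ is not caused by nonconvexity, or by requiring the learner to output a parameter.

\begin{proposition}\label{prop:lin}
Let $0<\mu\le\gamma/2$ and $n\ge\gamma/\mu$. Consider any learner that outputs an arbitrary function $\hat h$. There is a noiseless linear regression problem with $\|x\|^2\le\gamma$, $|y|\le2$ and $Q(\bw(t))\le2e^{-\mu t}$ on which
\[
\E\big(\hat h(x)-y\big)^2\gtrsim\frac{\gamma^2}{\mu^2n^2}.
\]
\end{proposition}

\begin{remark}
Linear least squares is regular for every $\rho>0$. The proposition therefore matches the factor $\gamma^2\Lambda^2/n^2$ of Corollary~\ref{cor:fast} up to a universal constant. Its target is the top eigenfunction of the covariance operator, so no source condition improves the rate when the input distribution is unknown.
\end{remark}

\subsection{Slow Curves and Noise}

Let $\mathcal M_n=\psi_\infty\mathcal E_n+\mathcal E_n^2/2$ be the minimax value of $F(\hat w)-\psi_\infty^2/2$.

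\begin{corollary}\label{cor:rates}
Assume $\rho\psi(0)\le\gamma/2$. The following hold as $n\to\infty$, with constants independent of $n$.
\begin{itemize}
\item[(a)] If $\psi$ satisfies~\eqref{eq:profile} and $\psi_\infty=0$, then $\mathcal M_n=\Omega(n^{-2})$. Moreover, $\mathcal M_n=O(n^{-2})$ if and only if $\int_0^\infty\psi<\infty$.
\item[(b)] Let $\psi(t)=A(1+t/t_0)^{-a/2}$ with $A,a>0$ and $t_0\ge200(a+2)/\gamma$, and put $\theta=\rho At_0$. Then
\[
\mathcal M_n\asymp\begin{cases}n^{-2},&a>2,\\ n^{-2/(1+2\theta)},&a=2,\\ (\log n)^{-2a/(2-a)},&a<2.\end{cases}
\]
\item[(c)] Let $\psi(t)=\psi_\infty+Ae^{-\mu t}$ with $A>0$ and $0<\mu\le\gamma/400$. For fixed $\psi_\infty>0$, we have $\mathcal M_n\asymp n^{-\mu/(\mu+2\rho\psi_\infty)}$. For $\psi_\infty^2=1/n$, we have $\mathcal M_n\asymp n^{-3/2}$.
\end{itemize}
\end{corollary}

\begin{remark}
Part (c) measures what the global PL conditions of~\cite{zhu,nn2} add. At noise level $1/n$ they give an excess risk of order $n^{-2}$. Exponential convergence of the population trajectory alone gives exactly $n^{-3/2}$.
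\end{remark}

\section{Conclusion}

For regular nonconvex losses, a bound on the population training curve determines the dimension-free minimax risk, and early-stopped GD attains it. The rate $1/n^2$ is the fastest that such a bound can guarantee. It is reached exactly when the square root of the curve is integrable. Our stopping time uses knowledge of the curve, and we leave open whether it can be chosen from the data at no cost.

\begin{thebibliography}{99}\small
\bibitem{als} I. Amir, R. Livni, N. Srebro. Thinking outside the ball: optimal learning with gradient descent for generalized linear stochastic convex optimization. NeurIPS, 2022.
\bibitem{be} O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
\bibitem{bkz} O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.
\bibitem{crbv} Z. Chen, G. Rotskoff, J. Bruna, E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. NeurIPS, 2020.
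\bibitem{dan} H. E. Daniels. The statistical theory of the strength of bundles of threads, I. Proc. Roy. Soc. A, 1945.
\bibitem{fp} C. Fefferman, D. H. Phong. On positivity of pseudo-differential operators. PNAS, 1978.
\bibitem{fel} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
\bibitem{fv} V. Feldman, J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.
\bibitem{gb} M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.
\bibitem{hrs} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
\bibitem{kz} Y. Klochkov, N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. NeurIPS, 2021.
\bibitem{ly} Y. Lei, Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.
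\bibitem{lpw} J. Long, X. Peng, L. Wu. Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718.
\bibitem{nns} P. Nakkiran, B. Neyshabur, H. Sedghi. The deep bootstrap framework: good online learners are good offline generalizers. ICLR, 2021.
\bibitem{nn1} T. Nguyen-Cung, B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{nn2} T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem{pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
\bibitem{rk} D. Richards, I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. NeurIPS, 2021.
\bibitem{sek} A. Sekhari, S. Kale, J. D. Lee, C. De Sa, K. Sridharan. From gradient flow on population loss to learning with stochastic gradient descent. NeurIPS, 2022.
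\bibitem{tt} H. Taheri, C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. arXiv:2302.09235.
\bibitem{xz} Y. Xu, A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186.
\bibitem{zyj} L. Zhang, T. Yang, R. Jin. Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. COLT, 2017.
\bibitem{zhu} B. Zhu, S. Li, M. Yi, Y. Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv preprint, 2024.
\end{thebibliography}

\appendix

\section{Additional Lemmata}

\begin{lemma}[Rosenthal-type inequalities]\label{lem:ros}
For independent centered random vectors $X_i$ in a Euclidean space and $p\ge2$,
\[
\Big\|\,\big\|\textstyle\sum_iX_i\big\|\,\Big\|_p\lesssim\sqrt{p\sum_i\E\|X_i\|^2}+p\,\big\|\max_i\|X_i\|\big\|_p .
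\]
For independent $Y_i\ge0$ and $r\ge1$, we have $\|\sum_iY_i\|_r\le\E\sum_iY_i+r\|\max_iY_i\|_r$.
\end{lemma}

\begin{proof}
The first inequality is a case of~\cite[Theorem 4.1]{pin}. For the second, let $\Sigma=\sum_iY_i$. Since $\Sigma^{r-1}\le(\Sigma-Y_i)^{r-1}+rY_i\Sigma^{r-2}$, independence gives
\[
\E\Sigma^r=\sum_i\E Y_i\Sigma^{r-1}\le\E\Sigma\;\E\Sigma^{r-1}+r\E\big[\Sigma^{r-1}\max_iY_i\big].
\]
H\"older's inequality finishes the proof.
\end{proof}

For a regular loss, (i) gives $\|\nabla f\|\le\sqrt\gamma\,q$ and shows that $Q$ and $Q_S$ are $\sqrt\gamma$-Lipschitz. Suppressing $z$, (ii) gives
\begin{equation}\label{eq:wc}
\langle\nabla f(w),w-w'\rangle\ge q(w)\Big(q(w)-q(w')-\frac\rho2\|w-w'\|^2\Big).
\end{equation}
Indeed, $\nabla f=q\nabla q$ where $q>0$, and both sides vanish where $q=0$.

\begin{lemma}[One step of GD]\label{lem:step}
Let $f$ be $(\gamma,\rho)$-regular and $\eta\le1/\gamma$.
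\begin{itemize}
\item[(a)] Let $I\subseteq[n]$ and $H=\frac1n\sum_{i\in I}f(\cdot;z_i)$. For $w,w'\in\R^d$, put $x=\|w-w'\|$ and
\[
m=\frac1n\sum_{i\in I}q(w';z_i),\quad D^2=\frac1n\sum_{i\in I}\big(q(w;z_i)-q(w';z_i)\big)^2,\quad \nu=\rho\Big(m+\frac D2+\frac{\rho x^2}{12}\Big).
\]
Then $\|w-w'-\eta(\nabla H(w)-\nabla H(w'))\|^2\le(1+\eta\nu)^2x^2-\eta D^2$.
\item[(b)] Let $H$ be $F$ or $F_S$. If $\eta(\gamma+2\rho\sqrt{2H(w)})\le1$, then $H(w-\eta\nabla H(w))\le H(w)-\frac\eta2\|\nabla H(w)\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $e=w-w'$. Adding~\eqref{eq:wc} to the same inequality with $w,w'$ exchanged gives
\begin{equation}\label{eq:mono}
\langle\nabla f(w)-\nabla f(w'),e\rangle\ge(q(w)-q(w'))^2-\frac\rho2(q(w)+q(w'))x^2.
\end{equation}
In particular, $\nabla^2f\succeq-\rho qI$ almost everywhere. By Rademacher's and Fubini's theorems, for almost every pair $(w,w')$ we have $\nabla H(w)-\nabla H(w')=Be$, where $B$ is the average of the Hessians along the segment and the Hessian bounds hold almost everywhere on it. By continuity, it suffices to treat these pairs.

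By (ii), the average of $q$ along the segment is at most $(q(w)+q(w'))/2+\rho x^2/12$. Hence $-\nu I\preceq B\preceq(\gamma+\nu)I$, which implies $B^2\preceq\gamma B+\nu(\gamma+\nu)I$. By~\eqref{eq:mono}, $\langle Be,e\rangle\ge D^2-\nu x^2$. Therefore
\[
\|e-\eta Be\|^2\le x^2-(2\eta-\eta^2\gamma)(D^2-\nu x^2)+\eta^2\nu(\gamma+\nu)x^2=(1+\eta\nu)^2x^2-(2\eta-\eta^2\gamma)D^2 .
\]

(b) The step has length at most $\eta\sqrt\gamma\sqrt{2H(w)}$, so $\sqrt{2H}$ at most doubles along it. By (iii), the curvature of $H$ along the step is at most $\gamma+2\rho\sqrt{2H(w)}\le1/\eta$. Taylor's formula gives the claim.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:ex}]
(a) Condition (iii) is immediate, and (i) follows from the standard bound $\|\nabla f\|^2\le2\gamma f$. The argument for (ii) is an elementary relative of the Fefferman--Phong sum-of-squares lemma~\cite{fp}.

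Fix $w$, a unit vector $v$ and $\epsilon>0$, and let $g(x)=2f(w+xv)+\epsilon$. Since $g''''\le6\rho^2$, we have $0<g\le\pi$, where $\pi(x)$ is the cubic Taylor polynomial of $g$ at zero plus $\rho^2x^4/4$. A positive quartic factors as $\pi(x)=|a_0+a_1x+a_2x^2|^2$ with complex coefficients. Here $|a_2|=\rho/2$, and we may take $a_0>0$. Thus $\sqrt{\pi(x)}\ge\operatorname{Re}(a_0+a_1x+a_2x^2)$, with equality at zero. It follows that
\[
(\sqrt g)''(0)=(\sqrt\pi)''(0)\ge2\operatorname{Re}a_2\ge-\rho .
\]
So $\sqrt{2f+\epsilon}+\frac\rho2\|\cdot\|^2$ is convex, and we let $\epsilon\to0$.

(b) Here $q=\max_{\|v\|=1}\langle v,h-y\rangle$ is a maximum of $\sqrt\gamma$-Lipschitz functions with $\rho$-Lipschitz gradients. This gives (i) and (ii). The chain rule gives (iii).
\end{proof}

\subsection{A Packing Inequality on the Cube}

For $a\in\R^n$ and $J\subseteq[n]$, write $a_J=\sum_{i\in J}a_i$.

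\begin{lemma}\label{lem:pack}
Let $E\subseteq\{\pm1\}^n$, $y:E\to\R^n$ and $a:E\to[0,\infty)^n$. Suppose that for all $\chi,\chi'\in E$, with $J=\{i:\chi_i\ne\chi_i'\}$,
\[
\sum_{i\in J}|y_i(\chi)-y_i(\chi')|\le a_J(\chi)^2+a_J(\chi')^2 .
\]
If $\theta>0$ and $8\theta\|a(\chi)\|^2\le1$ on $E$, then
\[
2^{-n}\sum_{\chi\in E}\exp\Big(\sqrt{2/\pi}\;\theta\langle\chi,y(\chi)\rangle-\theta^2\|y(\chi)\|^2\Big)\le30 .
\]
\end{lemma}

\begin{proof}
For $\chi\in E$, define
\[
X_\chi=\{x\in(0,\infty)^n:\ x_J>\theta a_J(\chi)^2\text{ for all }J\neq\emptyset\},\qquad
V_\chi=\{(\chi_ix_i)_i-\theta y(\chi):x\in X_\chi\}.
\]
The sets $V_\chi$ are disjoint. Indeed, a common point of $V_\chi$ and $V_{\chi'}$ would give $x_i+x_i'=\theta|y_i(\chi)-y_i(\chi')|$ for $i\in J$. Summing over $J$ contradicts the definitions of $X_\chi$ and $X_{\chi'}$. We now bound the standard Gaussian measure of each $V_\chi$ from below, dropping $\chi$ from $a$ and $y$.

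Let $x$ have independent coordinates, each the absolute value of a standard Gaussian. We claim that $\Pr(x\in X_\chi)\ge1/2$. We may assume $a\ne0$. The density of $x_i$ is at most one, so there are independent uniform variables $U_i\in(0,1)$ with $U_i\le x_i$. As in the martingale proof of Daniels' inequality~\cite{dan}, the process
\[
M(t)=\sum_{i:\,a_i>0}a_i^2\,\frac{\mathbf 1\{U_i\le ta_i\}}{\min\{ta_i,1\}}
\]
is a nonnegative martingale as $t>0$ decreases, with mean $\|a\|^2$. By Doob's inequality, with probability at least $1/2$,
\[
\sum_ia_i\mathbf 1\{U_i\le ta_i\}\le tM(t)\le2t\|a\|^2\qquad\text{for all }t>0 .
\]
For a set $J$ with $a_J>0$, take $t=a_J/(4\|a\|^2)$. The indices in $J$ with $U_i>ta_i$ then carry at least half of $a_J$. So $x_J>ta_J/2\ge\theta a_J^2$. The case $a_J=0$ is trivial, and the claim follows.

By Chebyshev's inequality, $\sum_i\chi_ix_iy_i\ge\sqrt{2/\pi}\langle\chi,y\rangle-2\|y\|$ with probability at least $3/4$. Also $2\theta\|y\|\le2+\theta^2\|y\|^2/2$. The Gaussian measure of $V_\chi$ is therefore
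\[
2^{-n}\E\Big[\mathbf 1\{x\in X_\chi\}\,e^{\theta\sum_i\chi_ix_iy_i-\theta^2\|y\|^2/2}\Big]\ge\frac{2^{-n}}{4e^2}\exp\Big(\sqrt{2/\pi}\;\theta\langle\chi,y\rangle-\theta^2\|y\|^2\Big).
\]
These measures sum to at most one, and $4e^2<30$.
\end{proof}

\subsection{Proofs of Subsection~\ref{sec:gen}}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Increasing $\beta$, we may assume $b=n\sqrt\gamma\beta$. Since $q$ is Lipschitz,
\begin{equation}\label{eq:diff}
|f(w;z)-f(w';z)|\le\tfrac12\sqrt\gamma\,\|w-w'\|\,\big(q(w;z)+q(w';z)\big).
\end{equation}
Let $\mathcal B$ be the set of samples that violate the implication. For $S\in\mathcal B$, put $w=A(S)$, $v=\|w-u\|$ and $g_S=f(w;\cdot)-f(u;\cdot)$. Then $\E_Zg_S(Z)^2\le\gamma v^2\sigma^2$.

Draw an independent sample $S'$. By Markov's and Chebyshev's inequalities, with conditional probability at least $1/2$ we have both $Q_{S'}(w)^2+Q_{S'}(u)^2\le8\sigma^2$ and $\frac1n\sum_ig_S(z_i')\ge\E_Zg_S(Z)-2\sigma v\sqrt{\gamma/n}$. Note that $2v\sqrt{\gamma/n}\le\gamma v^2/b+b/n$. Hence $\Pr(\mathcal B)\le2\Pr(\mathcal B')$, where $\mathcal B'$ is the event
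\[
S\in\mathcal B,\qquad Q_{S'}(w)^2+Q_{S'}(u)^2\le8\sigma^2,\qquad \sum_i\big(g_S(z_i')-g_S(z_i)\big)>(C-1)\sigma\Big(\frac{n\gamma v^2}b+bp\Big).
\]

Fix pairs $(z_i^+,z_i^-)$ and let $S_\chi=(z_i^{\chi_i})_i$. Let $E$ be the set of $\chi$ with $(S_\chi,S_{-\chi})\in\mathcal B'$. By exchangeability, it suffices to prove $2^{-n}|E|\le e^{-p}/2$. For $\chi\in E$, define
\begin{gather*}
y_i(\chi)=g_{S_\chi}(z_i^-)-g_{S_\chi}(z_i^+),\qquad k_i(\chi)=q(A(S_\chi);z_i^+)+q(A(S_\chi);z_i^-),\\
a_i(\chi)=\gamma^{1/4}\Big(\sqrt{\sigma/\beta}\;\alpha_i(S_\chi)+\sqrt{\beta/\sigma}\;k_i(\chi)\Big).
\end{gather*}
On $E$ we have $\|y\|^2\le10n\gamma\sigma^2v^2$ and $\|k\|^2\le18n\sigma^2$, so $\|a\|^2\le38\sigma b$.

The terms involving $u$ cancel in $y(\chi)-y(\chi')$. Using primes for quantities at $\chi'$, stability and~\eqref{eq:diff} give
\[
\sum_{i\in J}|y_i-y_i'|\le\tfrac12\sqrt\gamma\,(\alpha_J+\alpha_J')(k_J+k_J')\le\tfrac18(a_J+a_J')^2\le a_J^2+a_J'^2 .
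\]
So Lemma~\ref{lem:pack} applies with $\theta=1/(304\sigma b)$. The sum in the definition of $\mathcal B'$ equals $\langle\chi,y(\chi)\rangle$. On $E$, the exponent in the lemma is therefore at least
\[
\sqrt{2/\pi}\;\frac{C-1}{304}\Big(\frac{n\gamma v^2}{b^2}+p\Big)-\frac{10}{304^2}\cdot\frac{n\gamma v^2}{b^2}.
\]
For large $C$ this is at least $p+\log60$, which gives $2^{-n}|E|\le e^{-p}/2$.
\end{proof}

\subsection{Proofs of Subsection~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T=0$ or $\psi_0=0$, take $N=0$. Otherwise put
\[
K_t=e^{\rho\Lambda_t},\qquad \epsilon_t=\frac{\gamma p}n\cdot\frac{K_t^2-1}{2\rho}=\frac{\gamma p}n\int_0^{\Lambda_t}e^{2\rho x}\,dx .
\]
Let $\omega\in(0,1/2)$ be a small universal constant. We choose the constants in the theorem so that $\eta\gamma\le\omega$ and $p/n\le\omega$. Then $K_{t+1}\le2K_t$. Implied constants do not depend on $\omega$ until we fix it in Step 4.

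\emph{Step 1: reduction.} We may assume that $\epsilon_t\le\omega\psi_t$ for all $t<T$. Otherwise, replace $T$ by the first index $T'\ge1$ at which this fails. The result for $T'$ implies the result for $T$, because $\psi_{T'}+C\epsilon_{T'}\le(C+1/\omega)\epsilon_T$.

Write $K=K_T$ and $\epsilon=\epsilon_T$. We have
\[
\frac pnK_{T-1}^2=\frac pn+\frac{2\rho\epsilon_{T-1}}\gamma\le3\omega,\qquad
\frac{\gamma p}n\sum_{t<T-1}\eta K_t^2\le\frac{\epsilon_{T-1}}{\psi_{T-1}}\le\omega,\qquad
\epsilon\le\epsilon_{T-1}+\frac{\gamma p}{n}\eta\psi_0K^2 .
\]
For small $\omega$, it follows that
\begin{equation}\label{eq:hor}
\frac{pK^2}n\lesssim\omega,\qquad \frac{\gamma p}n\sum_{t<T}\eta K_{t+1}^2\lesssim\omega,\qquad\epsilon\le\psi_0 .
\end{equation}
Let $\lambda=\int_0^{\Lambda_T}e^{-\rho x}dx=(1-1/K)/\rho$. Then
\begin{equation}\label{eq:lam}
\frac{\eta\psi_0}2\le\sum_{t<T}\frac{\eta\psi_t}{K_{t+1}}\le\lambda\le\frac1\rho,\qquad \frac{\gamma p}nK^2\lambda\le2\epsilon .
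\end{equation}

\emph{Step 2: the good samples.} Define $\xi_t=\|\nabla F_S(\bw_t)-\nabla F(\bw_t)\|$ and $m_t=\frac1n\sum_iq(\bw_t;z_i)$. The points $\bw_t$ are deterministic and $\E m_t\le\psi_t$. So Lemma~\ref{lem:ros} and~\eqref{eq:curve} give
\[
\|\xi_t\|_p\lesssim\psi_t\sqrt{\gamma p/n},\qquad\|(m_t-\psi_t)_+\|_p\lesssim\psi_t\sqrt{p/n},\qquad\|Q_S(\bw_t)\|_p\le\sqrt2\,\psi_t .
\]
Also $\rho\Lambda_T\sqrt{p/n}\le K\sqrt{p/n}\lesssim\sqrt\omega$. Let $R=C_1\lambda\sqrt{\gamma p/n}$, and let $\gG$ be the set of samples satisfying
\begin{equation}\label{eq:good}
\begin{aligned}
&\sum_{t<T}\frac{\eta\xi_t}{K_{t+1}}\le\frac R2, &&\sum_{t<T}\eta\rho(m_t-\psi_t)_+\le C_1\sqrt\omega,\\
&\sum_{t<T}\frac{\eta Q_S(\bw_t)}{K_{t+1}}\le C_1\lambda,\qquad&& Q_S(\bw_T)\le C_1\psi_T .
\end{aligned}
\end{equation}
By Minkowski's and Markov's inequalities, $\Pr(\gG)\ge1-e^{-p}/4$ for a large universal $C_1$. In Steps 3--5, all samples belong to $\gG$.

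\emph{Step 3: tracking the population trajectory.} Let
\[
x_t=\|w_t-\bw_t\|,\qquad D_t^2=\frac1n\sum_i\big(q(w_t;z_i)-q(\bw_t;z_i)\big)^2\le\gamma x_t^2 .
\]
We claim that
\begin{equation}\label{eq:track}
x_t\le K_tR\quad(t\le T),\qquad\sum_{t<T}\frac{\eta D_t^2}{K_{t+1}^2}\le8R^2 .
\end{equation}
By~\eqref{eq:hor} and $\rho\lambda\le1$,
\begin{equation}\label{eq:small}
\rho^2R^2\sum_{t<T}\eta K_{t+1}^2\lesssim\omega .
\end{equation}
So for small $\omega$, the numbers $\theta_t=\eta\rho(m_t-\psi_t)_++\eta\rho^2K_t^2R^2$ satisfy $\sum_{t<T}\theta_t\le1/2$.

Suppose that $t<T$ and $x_t\le K_tR$. Apply Lemma~\ref{lem:step}(a) to $w_t,\bw_t$ with $I=[n]$. By~\eqref{eq:good} and~\eqref{eq:small}, $\eta\nu\le1$ for small $\omega$. If $x_t>0$, the inequality $\sqrt{a^2-b}\le a-b/(2a)$ gives
\[
x_{t+1}\le(1+\eta\nu)x_t-\frac{\eta D_t^2}{4x_t}+\eta\xi_t .
\]
Since $\rho D_tx_t/2\le D_t^2/(8x_t)+\rho^2x_t^3/2$, we obtain
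\[
x_{t+1}+\frac{\eta D_t^2}{8K_tR}\le(1+\eta\rho\psi_t+\theta_t)x_t+\eta\xi_t .
\]
This also holds when $x_t=0$. Dividing by $K_{t+1}\ge(1+\eta\rho\psi_t)K_t$ yields
\[
\frac{x_{t+1}}{K_{t+1}}+\frac{\eta D_t^2}{8K_{t+1}^2R}\le\frac{x_t}{K_t}+\theta_tR+\frac{\eta\xi_t}{K_{t+1}} .
\]
The last two terms sum over $t$ to at most $R$, and $x_0=0$. So~\eqref{eq:track} follows by induction. The Cauchy--Schwarz inequality, together with~\eqref{eq:small} and~\eqref{eq:hor}, now gives
\begin{equation}\label{eq:D}
\rho\sum_{t<T}\eta D_t\lesssim1,\qquad\sum_{t<T}\frac{\eta D_t}{K_{t+1}}\le R\sqrt{8\eta T}\lesssim\lambda .
\end{equation}

\emph{Step 4: further training.} Put $u=\bw_T$, $r=KR$ and $\sigma_0=\psi_T+\epsilon\le2\psi_0$. Define
\[
N=T+\Big\lceil\frac{\omega\lambda}{\eta\sigma_0}\Big\rceil,\qquad\tau=\eta(N-T).
\]
By~\eqref{eq:hor} and~\eqref{eq:lam}, we have $N\lesssim n/(\eta\gamma p)$ and
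\begin{equation}\label{eq:tau}
r^2\lesssim\lambda\epsilon,\qquad\omega\lambda\le\tau\sigma_0\le5\lambda,\qquad\rho\tau\sigma_0\le3\omega .
\end{equation}
For $t\ge T$, write $Q_t=Q_S(w_t)$ and $v_t=\|w_t-u\|$. Let $\bar Q=Q_S(u)\lesssim\sigma_0$. Then $v_T\le r$ and $Q_T\le\bar Q+\sqrt\gamma\,r$, so $\rho Q_T\lesssim\gamma$. For small $\omega$, Lemma~\ref{lem:step}(b) thus applies at every $t\ge T$. It shows that $Q_t$ is nonincreasing and that $\eta\|\nabla F_S(w_t)\|^2\le Q_t^2-Q_{t+1}^2$.

Averaging~\eqref{eq:wc} gives $2\langle\nabla F_S(w_t),w_t-u\rangle\ge Q_t^2-\bar Q^2-\rho Q_tv_t^2$. Therefore
\[
v_{t+1}^2\le(1+\eta\rho Q_t)v_t^2-\eta(Q_{t+1}^2-\bar Q^2).
\]
Let $P_t=\prod_{s=T}^{t-1}(1+\eta\rho Q_s)$. Divide by $P_{t+1}$, sum, and use the monotonicity of $Q_t$ to get
\begin{equation}\label{eq:evi}
\frac{v_t^2}{P_t}+(Q_t^2-\bar Q^2)\sum_{s=T+1}^t\frac\eta{P_s}\le r^2 .
\end{equation}

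Suppose that $P_t\le2$ for some $T\le t<N$. Then $Q_s\le\bar Q+r\sqrt{2/(\eta(s-T))}$ for $T<s\le t$, and $Q_T\le\bar Q+r/\sqrt\eta$. Hence
\[
\sum_{s=T}^t\eta Q_s\le\tau\bar Q+4r\sqrt\tau\lesssim\min\{\lambda,\sqrt\omega/\rho\},
\]
by~\eqref{eq:tau}. For small $\omega$ this gives $P_{t+1}\le2$. By induction, $P_N\le2$.

We now fix $\omega$. The last display, \eqref{eq:tau} and~\eqref{eq:evi} give
\begin{equation}\label{eq:ph2}
\sum_{t=T}^{N-1}\eta Q_t\lesssim\lambda,\qquad v_t^2\le2(r^2+\tau\bar Q^2)\lesssim\lambda\sigma_0\quad(T\le t\le N).
\end{equation}
At $t=N$, the sum in~\eqref{eq:evi} lies between $\tau/2$ and $\tau$. Thus
\begin{equation}\label{eq:train}
F_S(w_N)-F_S(u)\le\frac{r^2}\tau-\frac{v_N^2}{4\tau}\le C\sigma_0\epsilon-\frac{\sigma_0v_N^2}{20\lambda}.
\end{equation}

\emph{Step 5: stability on $\gG$.} Let $S,S'\in\gG$ differ on the index set $J$, and use primes for the run on $S'$. Apply Lemma~\ref{lem:step}(a) to $w_t,w_t'$ with $I=[n]\setminus J$, and call the resulting coefficient $\nu_t$. Then
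\[
\|w_{t+1}-w_{t+1}'\|\le(1+\eta\nu_t)\|w_t-w_t'\|+\frac{\eta\sqrt\gamma}n\sum_{i\in J}\big(q(w_t;z_i)+q(w_t';z_i')\big).
\]
For $t<T$, the quantities in the lemma satisfy $m\le m_t'+D_t'$, $D\le D_t+D_t'$ and $x\le2K_tR$. So~\eqref{eq:good}, \eqref{eq:small} and~\eqref{eq:D} give $\sum_{t<T}\eta(\nu_t-\rho\psi_t)_+\lesssim1$.

For $T\le t<N$, they satisfy $m\le Q_t'$, $D\le Q_t+Q_t'$ and $x^2\lesssim\lambda\sigma_0$. So~\eqref{eq:tau} and~\eqref{eq:ph2} give $\sum_{t=T}^{N-1}\eta\nu_t\lesssim1$.

Unrolling the recursion shows that $S\mapsto w_N$ is stable on $\gG$ with
\[
\alpha_i(S)=\frac{C\sqrt\gamma}n\Big(\sum_{t<T}\frac{\eta K}{K_{t+1}}\,q(w_t;z_i)+\sum_{t=T}^{N-1}\eta\,q(w_t;z_i)\Big).
\]
For $t<T$ we have $Q_S(w_t)\le Q_S(\bw_t)+D_t$. By Minkowski's inequality, \eqref{eq:good}, \eqref{eq:D} and~\eqref{eq:ph2}, we may take $\beta\lesssim\sqrt\gamma K\lambda/n$.

\emph{Step 6: the test risk.} Theorem~\ref{thm:gen} applies with every $b\ge b_0:=C\gamma K\lambda$. On $\gG$, the preceding bounds give
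\[
\frac{b_0p}n\lesssim\epsilon,\qquad\frac{\gamma v_N^2}{b_0}\lesssim\sigma_0,\qquad\max\{Q_S(w_N),Q_S(u),Q(u)\}\le C_2\sigma_0 .
\]

We first bound $Q(w_N)$ up to a constant factor. For each $j\ge1$, apply the theorem with $b=b_0$, $\sigma_j=2^jC_2\sigma_0$ and confidence parameter $p+j+1$. The failure probabilities sum to at most $e^{-p}/4$. Outside these failures, suppose that $S\in\gG$ and $\sigma_j/2<Q(w_N)\le\sigma_j$. The theorem gives $4^j\sigma_0^2\lesssim j2^j\sigma_0^2$, which bounds $j$ by a universal constant. Hence $Q(w_N)\le C_3\sigma_0$ for some $C_3\ge C_2$.

Apply the theorem once more, with $\sigma=C_3\sigma_0$, confidence parameter $p+2$ and $b=C_4b_0$. For large $C_4$, its term in $v_N^2$ is at most $\sigma_0v_N^2/(20\lambda)$, and is cancelled by~\eqref{eq:train}. Thus $F(w_N)-F(u)\lesssim\sigma_0\epsilon$, and
\[
Q(w_N)^2\le\psi_T^2+C(\psi_T+\epsilon)\epsilon\le(\psi_T+C\epsilon)^2 .
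\]
The total failure probability is at most $(1/4+1/4+e^{-2})e^{-p}\le e^{-p}$.
\end{proof}

\subsection{Proofs of Subsection~\ref{sec:minimax}}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, upper bound]
Fix $T>0$ and take $\eta=T/k$ with $k$ large. Population GD and the population flow both decrease $F$. Up to time $T$, both therefore stay in the ball of radius $T\sqrt\gamma\psi(0)$. On this ball, $\nabla F$ is bounded and Lipschitz, with constants depending only on $\gamma,\rho,\psi(0),T$.

The error bound for Euler's method gives $Q(\bw_t)\le\psi(\eta t)+\zeta_k$ for $t\le k$, where $\zeta_k\to0$ uniformly over $\mathcal P(\psi)$. Apply Theorem~\ref{thm:upper} with $p=2$ and $\psi_t=\psi(\eta t)+\zeta_k$. The confidence is $1-e^{-2}>3/4$, and $\Lambda_k\to\Lambda(T)$. Let $k\to\infty$ and take the infimum over $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, lower bound]
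In this proof, ``small'', ``large'' and the constants $c_1,c_2$ depend only on $\gamma$, $\rho$ and a lower bound on $|\psi'(2)|$. Integrating~\eqref{eq:profile} over $[t,\infty)$ gives
\begin{equation}\label{eq:slope}
|\psi'(t)|\le\frac\gamma{400}(\psi(t)-\psi_\infty).
\end{equation}
Define $T$ and $\Delta$ by
\begin{equation}\label{eq:bal}
\Delta=\psi(T)-\psi_\infty=\frac{\gamma\Phi(T)}n .
\end{equation}
By monotonicity, $\Delta\le\mathcal R_n\le2\Delta$. By~\eqref{eq:slope}, $\psi(2)-\psi_\infty$ is bounded below. So for large $n$ we have $T\ge2$ and $\Phi(T)\ge2\psi(2)$.

Set $m=16n$, $\epsilon=\zeta\Delta$ and $r=\sqrt{\epsilon/\rho}$, where $\zeta\le1/100$ is small. Since $r^2\gamma/m=\zeta\Delta^2/(16\rho\Phi(T))$, we can ensure that
\begin{equation}\label{eq:def}
r\sqrt{\gamma/m}+\epsilon\le\Delta/4,\qquad\rho r\le\sqrt\gamma/10 .
\end{equation}

\emph{Step 1: a convex function that produces the curve.} Let $\kappa=-\psi'/\psi$ and $U(t)=\int_0^t\psi\sqrt\kappa$. By~\eqref{eq:profile}, $\kappa$ is nonincreasing, $\kappa\le\gamma/400$ and $|\kappa'|/\kappa\le\gamma/400$. Let $t_1>T$ satisfy $\psi(t_1)=\psi_\infty+0.99\epsilon$. Define $\phi(U(t))=\psi(t)$ for $t\in[0,t_1]$. At these points,
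\[
\phi'=-\sqrt\kappa,\qquad\phi\phi''=\frac{|\kappa'|}{2\kappa},\qquad U'=\phi(U)|\phi'(U)| .
\]

Extend $\phi$ to a $C^1$ function on $\R$ as follows. To the left of zero, it is affine. To the right of $U(t_1)$, it follows a parabola down to its minimum value $\psi_\infty+0.98\epsilon$, and is constant afterwards. On the parabola, $\phi\phi''\le50|\psi'(t_1)|/\epsilon\le\gamma/8$ by~\eqref{eq:slope}. So $\phi$ is convex and nonincreasing, with
\[
\phi\ge\psi_\infty+0.98\epsilon,\qquad\phi'^2\le\gamma/400,\qquad\phi\phi''\le\gamma/8\ \text{ a.e.}
\]

\emph{Step 2: the loss.} As in~\cite{fel}, we use an error-correcting code. By the Gilbert--Varshamov bound, there is $\mathcal V\subseteq\{\pm1\}^m$ with $|\mathcal V|\ge e^{m/8}=e^{2n}$ and pairwise Hamming distances at least $m/4$.

An example is a pair $z=(j,b)\in[m]\times\{\pm1\}$. Let $\mathcal K_z$ be the convex hull of zero and the points $r\sigma/\sqrt m$ with $\sigma\in\mathcal V$ and $\sigma_j=b$. Let $H(s)=\int_0^s\min\{x,r\}\,dx$ be the Huber function. For $w=(u,v)\in\R\times\R^m$, define
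\[
a_z(v)=\rho H(\|v\|)-\rho H(\dist(v,\mathcal K_z)),\qquad f(w;z)=\tfrac12\big[\phi(u+bv_j)-a_z(v)\big]_+^2 .
\]
Both Huber terms are $\rho$ times a Moreau envelope of an $r$-Lipschitz convex function. So both are convex and $\rho r$-Lipschitz, with $\rho$-Lipschitz gradients. Since $\mathcal K_z$ contains zero and lies in the ball of radius $r$, we have $0\le a_z\le\rho r^2=\epsilon$.

The loss is $(\gamma,\rho)$-regular. Its gradient is locally Lipschitz. The Lipschitz constant of $q$ is at most $\sqrt{\gamma/200}+2\rho r\le\sqrt\gamma/2$, which gives (i). Condition (ii) holds because $\phi$ and $\frac\rho2\|v\|^2-a_z$ are convex, and taking the positive part preserves weak convexity. Finally $q\le\phi$, so almost everywhere
\[
\nabla^2f\preceq\big(\gamma/4+2\phi\phi''+\rho q\big)I\preceq(\gamma+\rho q)I .
\]

\emph{Step 3: the population flow.} For $\sigma\in\mathcal V$, let $P_\sigma$ be the law of $(j,\sigma_j)$ with $j$ uniform. Consider $v=s\sigma/\sqrt m$ with $s\ge0$. For every $z$ in the support of $P_\sigma$, the projection of $v$ onto $\mathcal K_z$ is $\min\{s,r\}\sigma/\sqrt m$. So $a_z(v)=a(s)$ and $\nabla a_z(v)=a'(s)\sigma/\sqrt m$, where
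\[
a(0)=0,\qquad a'(s)=\rho\min\{s,(2r-s)_+\},\qquad a(1.9r)=0.995\epsilon .
\]
The flow therefore keeps $v$ on this ray. With $x=u+s/\sqrt m$, all examples have the same value $q=[\phi(x)-a(s)]_+=Q(\bw(t))$, and
\[
\dot u=q|\phi'(x)|,\qquad\dot s=\frac{\dot u}{\sqrt m}+q\,a'(s),\qquad u(0)=s(0)=0 .
\]

The function $\phi|\phi'|$ is nonincreasing, so $\dot u\le\phi(u)|\phi'(u)|$. Comparison with $U$ gives $u\le U$ on $[0,T]$, and hence $\phi(x)\ge\psi-s\sqrt{\gamma/m}$. Using $a(s)\le\epsilon s/r$, \eqref{eq:def} and $\psi\ge\Delta$, we get
\begin{equation}\label{eq:qlow}
q\ge\psi-\frac{s}{4r}\Delta\ge\psi\Big(1-\frac s{4r}\Big)\qquad\text{on }[0,T].
\end{equation}

We claim that $s(T)\ge1.9r$. Suppose not. Since $s$ is nondecreasing, $y=s/r$ is then at most $1.9$ on $[0,T]$. Put $c_1=\frac12\psi(2)\sqrt{\kappa(2)}$, so that $U(2)-U(1)\ge2c_1$. On $[0,1]$ we have $q\ge\psi/2$, and for large $n$ we have $x\le U(1)+2r/\sqrt m\le U(2)$. Hence $\dot u\ge c_1$ there, and $s(1)\ge c_1/\sqrt m$.

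On $[1,T]$, the bound $a'(s)\ge\rho s(1-y/2)$ and~\eqref{eq:qlow} give
\[
\dot y\ge\rho\psi\,y\,(1-y/4)(1-y/2)\ge\frac{\rho\psi\,y}{1+20y}.
\]
The last step holds because $1/((1-y/4)(1-y/2))$ is convex and is at most $1+20y$ at both ends of $[0,1.9]$. Thus $\frac d{dt}(\log y+20y)\ge\rho\psi$, and
\[
s(T)\ge e^{-38}\,s(1)\,e^{\rho\Lambda(T)-\rho\Lambda(1)}\ge c_2\frac{e^{\rho\Lambda(T)}}{\sqrt n}.
\]
But $r^2\le\zeta\gamma e^{2\rho\Lambda(T)}/(2\rho^2n)$ by~\eqref{eq:bal}. For small $\zeta$ this is a contradiction, which proves the claim.

Next we show that $q(t)\le\psi(t)$ for all $t\ge0$. Consider a time with $q(t)>\psi(t)$. If $s(t)<1.9r$, then $t<T$ and $\phi(x)\ge q>\psi_\infty+\Delta$. If $s(t)\ge1.9r$, then $\phi(x)=q+a(s)>\psi_\infty+0.995\epsilon$. In both cases $x=U(t')$ for some $t'<t_1$. Since $\psi(t')=\phi(x)\ge q(t)>\psi(t)$, we have $t'<t$. Therefore
\[
\dot q\le-\phi'(x)^2q=-\kappa(t')q\le-\kappa(t)q .
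\]
So $q/\psi$ is nonincreasing whenever it exceeds one, and it equals one at $t=0$. This proves that $(f,P_\sigma)\in\mathcal P(\psi)$ for every $\sigma\in\mathcal V$.

\emph{Step 4: a good output identifies the codeword.} Given $\hat w=(u,v)$, let $\hat\sigma$ maximize $\langle\sigma',v\rangle$ over $\sigma'\in\mathcal V$, with a fixed rule for ties. Every other codeword satisfies
\[
\langle\sigma',v\rangle\le\big\langle\tfrac12(\sigma'+\hat\sigma),v\big\rangle\le\sqrt{3m/4}\,\|v\| .
\]
If $\hat\sigma_j\ne b$, it follows that $\dist(v,\mathcal K_{(j,b)})\ge\|v\|-\sqrt3r/2$, and so $a_{(j,b)}(v)\le\sqrt3\epsilon/2$. When $\hat\sigma\ne\sigma$, this applies with probability at least $1/4$ under $P_\sigma$. In that case
\[
Q(\hat w)\ge\E_Zq(\hat w;Z)\ge\psi_\infty+\Big(0.98-\frac34-\frac{\sqrt3}8\Big)\epsilon>\psi_\infty+\frac\epsilon{100}.
\]

Draw $\sigma$ uniformly from $\mathcal V$. The sampled indices and the learner's internal randomness are independent of $\sigma$. Given them, the learner sees $n$ bits and has at most $2^n$ possible outputs. So $\Pr(\hat\sigma=\sigma)\le2^n/|\mathcal V|\le e^{-n}$. Hence for some $\sigma$, the error exceeds $\epsilon/100\ge\zeta\mathcal R_n/200$ with probability at least $1-e^{-n}$.
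\end{proof}

\section{Proofs of Section~\ref{sec:app}}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Put $p=\log(1/\delta)$, $K=e^{\rho\Lambda}$ and $\bar\psi_t=Q(\bw_t)$. By Lemma~\ref{lem:step}(b), $\bar\psi_t$ is nonincreasing and $\|\bw_{t+1}-\bw_t\|^2\le\eta(\bar\psi_t^2-\bar\psi_{t+1}^2)$. In particular, $\bar\psi_t\le\Lambda/(\eta(t+1))$.

Let $\ell_t=\sum_{s\ge t}\|\bw_{s+1}-\bw_s\|$. By the Cauchy--Schwarz inequality, the steps with $k\le s+1<2k$ have total length at most $\sqrt{\eta k}\,\bar\psi_{k-1}\le\Lambda/\sqrt{\eta k}$. Summing over dyadic blocks gives $\ell_t\le4\Lambda/\sqrt{\eta(t+1)}$. The bound $\|\nabla F\|\le\sqrt\gamma Q$ also gives $\ell_0\le\sqrt\gamma\Lambda$.

The trajectory thus converges to a point of risk zero. Hence $q(\bw_t;Z)\le\sqrt\gamma\,\ell_t$ almost surely. The nonincreasing sequence
\[
\psi_t=\bar\psi_t+\ell_t\sqrt{\gamma p/n}
\]
therefore satisfies~\eqref{eq:curve}. Moreover, $\rho\psi_0\le\gamma/2+\gamma K\sqrt{p/n}\le\gamma$.

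Take $T=\lfloor n/(\eta\gamma pK^2)\rfloor$. Then $\psi_T\le5\gamma p\Lambda K^2/n$ and $\Lambda_T\le\Lambda+8\Lambda/K$. Since $\rho\Lambda\le K$,
\[
\frac{e^{2\rho\Lambda_T}-1}{2\rho}\le\Lambda_Te^{2\rho\Lambda_T}\lesssim\Lambda K^2 .
\]
Theorem~\ref{thm:upper} gives $Q(w_N)\lesssim\gamma p\Lambda K^2/n$, as required. Under the PL inequality along the trajectory, Lemma~\ref{lem:step}(b) gives $\bar\psi_{t+1}\le(1-\eta\mu/2)\bar\psi_t$, so $\Lambda\le2Q(w_0)/\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Let $m=4n$, and take the linearly independent inputs $x_j=(\sqrt\mu,\sqrt{\gamma/2}\,e_j)\in\R^{1+m}$ for $j\in[m]$. Split $[m]$ into pairs. In each pair, a hidden fair coin gives one index probability $\pi_j=1/(2m)$ and the other probability $3/(2m)$. Note that $\gamma\pi_j/2\le\mu/2$.

There is a $\lambda\in[\mu,3\mu/2]$ with $\sum_j\mu\pi_j/(\lambda-\gamma\pi_j/2)=1$, and it does not depend on the coins. Use the labels
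\[
y_j=\frac{\lambda}{\lambda-\gamma\pi_j/2}\in[1,2].
\]
They are a linear function of the inputs, and they satisfy $\sum_k\pi_k\langle x_j,x_k\rangle y_k=\lambda y_j$. So the residuals of the population flow are $-e^{-\lambda t}y_j$, and $Q(\bw(t))\le2e^{-\mu t}$.

The two possible labels of an input differ by at least $\gamma/(2m\lambda)\ge\gamma/(12\mu n)$. Each pair has mass $1/(2n)$ regardless of its coin. It is therefore unseen with probability at least $1/2$, and its coin is then fair given the sample. On each input of an unseen pair, any predictor has conditional mean squared error at least $\frac14(\gamma/(12\mu n))^2$. Every input has mass at least $1/(2m)$. The bound thus holds on average over the coins, and hence for some choice of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The curves in (b) and (c) satisfy~\eqref{eq:profile}. By Theorem~\ref{thm:minimax}, $\mathcal E_n\asymp\Delta$, with $T$ and $\Delta$ as in~\eqref{eq:bal}. As $n\to\infty$, we have $T\to\infty$ and $\Phi(T)\asymp e^{2\rho\Lambda(T)}$.

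(a) The quantity $n\Delta=\gamma\Phi(T)$ is bounded away from zero. It stays bounded exactly when $\int_0^\infty\psi<\infty$.

(b) The case $a>2$ follows from (a). For $a=2$, equation~\eqref{eq:bal} reads $T^{-1}\asymp T^{2\theta}/n$, so $\Delta\asymp n^{-1/(1+2\theta)}$. For $a<2$, taking logarithms gives $T^{1-a/2}\asymp\log n$, so $\Delta\asymp(\log n)^{-a/(2-a)}$. In each case $\mathcal M_n\asymp\Delta^2$.

(c) Here $\Lambda(T)=\psi_\infty T+O(1)$, so $e^{(\mu+2\rho\psi_\infty)T}\asymp n$ and $\Delta\asymp n^{-\mu/(\mu+2\rho\psi_\infty)}$. The constants, including those in Theorem~\ref{thm:minimax}, are uniform in $\psi_\infty$. For $\psi_\infty=n^{-1/2}$, this gives $\Delta\asymp1/n$. Both claims follow from $\mathcal M_n\asymp\psi_\infty\Delta+\Delta^2$.
\end{proof}

\end{document}
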